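\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp threshold for the curse of dimensionality\\ in the multivariate Thorin class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate generalized Gamma convolution is parametrized by an essentially arbitrary measure on $\R_+^d$, and is usually fitted by a sum of finitely many Gamma factors. We determine how many observations, and how many factors, are needed to recover the joint distribution in total variation when $d$ is large. The only assumption concerns the tails: every standardized projection has exponential moments of all orders below $\sqrt a$, as does the Gamma distribution of shape $a$. For $a<2$, both numbers are $\exp(d^{1-a/2+o(1)})$. For $a>2$ they drop to $\exp(\Theta(\ln^3 d))$, and they are polynomial in $d$ once $a\ge C\ln d$. The upper bounds are robust to misspecification and extend to heavier tails. They rest on a random projection algorithm that hides a translation inside the jumps of the distribution.
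\end{abstract}

\section{Introduction}

Generalized Gamma convolutions are the weak limits of sums of independent Gamma variables. Thorin~\cite{thorinP,thorinL} devised them in his work on the Pareto and log-Normal distributions, and the univariate theory is collected in Bondesson's monograph~\cite{bondesson92}. In dimension $d$~\cite{bms,bondesson09,pas}, each Gamma variable is multiplied by a vector of scales $s\in\R_+^d$ and acts as a risk factor shared by the coordinates. The distribution is described by its Thorin measure, which records the shape attached to each vector $s$. This measure may be diffuse, so the model is nonparametric.

Statistical work on the class is recent. Miles, Furman and Kuznetsov~\cite{mfk} approximate a known univariate distribution by a finite Gamma convolution. Laverny, Masiello, Maume-Deschamps and Rulli\`ere~\cite{lmmr} gave the first estimator, through a Laguerre expansion whose cost limits it to a few dimensions. Laverny~\cite{laverny} replaced this expansion by random projections in order to escape the curse of dimensionality. In an experiment with $d=2000$ he obtained a very good fit of the projections, but not of the finer dependence structure. Gonin, Masiello and Maume-Deschamps~\cite{gmm} have since proposed a kernel Stein estimator. The statistical guarantees of these estimators are consistency statements in fixed dimension. They leave open the question behind~\cite{laverny}: can the joint distribution be learned at all in high dimension, and how many Gamma factors does it take to represent it?

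There are reasons for doubt. A shape constraint as strong as log-concavity does not remove the curse~\cite{ks}. For sums of independent categorical vectors, the discrete analogue of our model, the covering method of~\cite{dkt} gives sample sizes that are exponential in the dimension.

We show that the answer undergoes a phase transition. Consider all the generalized Gamma convolutions on $\R_+^d$ with a finite invertible covariance matrix such that
\begin{equation}\label{eq:tail}
\E\, e^{\ip tX}<\infty\quad\text{whenever}\quad \mathrm{Var}\ip tX<a .
\end{equation}
Nothing is assumed on smoothness, sparsity, separation of the factors or conditioning of the covariance. At any accuracy $\eps\in[1/d,1/2]$ in total variation, the minimax number of observations and the worst-case number of Gamma factors both behave as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
fixed $a<2$ & fixed $a>2$ & $a\ge C\ln d$\\
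\midrule
$\exp\big(d^{1-a/2+o(1)}\big)$ & $\exp\big(\Theta(\ln^3d)\big)$ & $d^{O(1)}$\\
\bottomrule
\end{tabular}
\end{center}
No polynomial bound holds if $a=o(\ln d)$. The positive results do not come from a central limit theorem: $d$ independent Gamma variables of shape $a$ stay far from their Gaussian approximation as long as $a=o(d)$. To our knowledge, these are the first bounds for the class that quantify the role of the dimension.

The proof asks how much an observation reveals about one of the jumps that compose it. If it reveals little, the Thorin measure can be replaced by a small random sample of its atoms. This is the soft covering principle of information theory~\cite{wyner,hv}; see~\cite{lb} for related results on mixtures with a given kernel. Here there is no kernel, and the noise that hides a jump must come from the other jumps, whose directions are unknown. We follow Bismut's idea~\cite{bismut} of perturbing the sizes of the jumps. To choose the perturbation, we run the randomized Kaczmarz method~\cite{sv} along the jumps, from the large to the small ones, with a few steps of matching pursuit~\cite{mz} to obtain high probability bounds. When the jumps have size $r$, the squared residual is about $r^a$, and absorbing it costs $r^{a-2}$. This is the origin of the threshold. In dimension one, $a=2$ is the classical limit of regularity of the Gamma location model~\cite{ih}.

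The remaining sections are arranged in this way:
\begin{itemize}
\item Section~\ref{sec:def} defines the classes and states the main theorems.
\item Section~\ref{sec:proj} shows, through random projections, that all moderate translates of a generalized Gamma convolution are nearly dominated by a single measure.
\item Sections~\ref{sec:approx} and~\ref{sec:est} deduce the approximation and estimation bounds.
\item Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open.
\end{itemize}

\section{Thorin measures and tail classes}\label{sec:def}

\begin{remark}[Notations]
We write $|\cdot|$ for the Euclidean norm, $\hat s=s/|s|$, and $\succeq$ for the order on symmetric matrices. The total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\|\cdot\|_1$ is the norm of $L^1(\R^d)$. The density of $\mathcal N(0,\sigma^2I)$ is $\varphi_\sigma$. Translating it by $y$ moves it by at most $|y|/\sigma$ in total variation. The positive constants $c,C$ may change from line to line. They depend on $a$ only, and on nothing when called absolute.
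\end{remark}

\begin{definition}[Thorin class]
Let $b\in\R_+^d$, and let $\nu$ be a measure on $\R_+^d\setminus\{0\}$ with $\int\ln(1+|s|)\,\nu(ds)<\infty$. We write $X\sim\G_d(b,\nu)$ when
\[
\ln\E\, e^{\ip tX}=\ip tb-\int\ln\big(1-\ip ts\big)\,\nu(ds),\qquad t\in i\R^d .
\]
These distributions form the class $\G_d$. If $b=0$ and $\nu=\sum_{i\le n}\alpha_i\delta_{s_i}$, then $X=\sum_{i\le n} G_is_i$ with independent Gamma variables $G_i$ of shapes $\alpha_i$ and unit scale. We then speak of a \emph{Gamma convolution with $n$ atoms}.
\end{definition}

The L\'evy measure of $\G_d(b,\nu)$ is the image of $r^{-1}e^{-r}dr\,\nu(ds)$ under $(r,s)\mapsto rs$, and its covariance is $\Sigma=\int ss^\top\nu(ds)$. We keep the notation $\G_d(b,\nu)$ after a linear change of coordinates, although $b$ and $\nu$ may then leave the orthant.

In order to cover heavy tails later, we use a class with a second parameter $R$.

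\begin{definition}[The classes $\T_d(a,R)$]
Let $a>0$ and $R\ge1$. A distribution of $\G_d$ belongs to $\T_d(a,R)$ if, in some system of linear coordinates,
\begin{equation}\label{eq:class}
\int_{|s|\le1}ss^\top\nu(ds)\succeq aI,\qquad \int\min(1,|s|^2)\,\nu(ds)\le2ad,\qquad \nu(|s|>R)=0 .
\end{equation}
Such coordinates are called \emph{adapted}. They are not known to the statistician.
\end{definition}

\begin{property}\label{prop:tail}
A distribution of $\G_d$ belongs to $\T_d(a,1)$ if and only if its covariance is finite and invertible and~\eqref{eq:tail} holds.
\end{property}
\begin{proof}
By the exponential moment criterion for L\'evy measures, $\E e^{\ip tX}$ is finite if $\sup_{s\in\operatorname{supp}\nu}\ip ts<1$, and infinite if $\nu(\ip ts>1)>0$. Under~\eqref{eq:class} with $R=1$, the inequality $t^\top\Sigma t<a$ forces $|t|<1$, which gives~\eqref{eq:tail}. Conversely, choose coordinates in which $\Sigma=aI$. Then~\eqref{eq:tail} forces $\nu$ to be carried by the unit ball, and $\int|s|^2\nu(ds)=ad$.
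\end{proof}

Thus $\T_d(a,1)$ decreases with $a$, and is described by the condition $a\,ss^\top\preceq\Sigma$ on the support of $\nu$. It is closed under convolution and contains all non-degenerate Gamma convolutions with shapes at least $a$. Every non-degenerate distribution whose Thorin measure has bounded support, diffuse or not, belongs to it for some $a$. Summing $k$ independent copies multiplies $a$ by $k$.

\begin{definition}[Complexities]
Fix $d,a,R$ and $\eps$. We denote by $n^*$ the least $n$ such that every $P\in\T_d(a,R)$ is within total variation $\eps$ of a Gamma convolution with at most $n$ atoms. We denote by $N^*$ the least $N$ such that some estimator $\widehat P$, based on $N$ independent observations, satisfies $\E\,\TV(\widehat P,P)\le\eps$ for all $P\in\T_d(a,R)$.
\end{definition}

For $1\le R\le\sqrt d$, let
\[
\kappa=R^2\Big(1+\int_1^{d/R^2}x^{-a/2}dx\Big)\in[1,d] .
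\]
This quantity is of order $R^2$ if $a>2$, and of order $R^ad^{1-a/2}$ if $a<2$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $a>0$, $1\le R\le\sqrt d$ and $0<\eps\le1/2$, and set $\mathcal K=\exp\big(C\kappa\ln^3(2d/\eps)\big)$.
\begin{enumerate}[label=(\roman*)]
\item Every distribution of $\T_d(a,R)$ is within total variation $\eps$ of a Gamma convolution with at most $\mathcal K$ atoms.
\item There is an estimator $\widehat P$, which uses at most $\mathcal K$ observations and returns such a Gamma convolution, with the following property. For every distribution $P$ of the observations,
\[
\E\,\TV(\widehat P,P)\le\eps+32\inf_{P'\in\T_d(a,R)}\TV(P,P') .
\]
\item There is an absolute constant $C_*$ such that, if $R=1$ and $a\ge C_*\ln(2d/\eps)$, both statements hold with $\mathcal K=(2d/\eps)^{C_*}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $a>0$, $1\le R\le d^{1/4}$ and $0<\eps\le1/2$. For $d\ge d_0(a)$,
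\[
\ln\min(n^*,N^*)\ge cR^2\ln^3d,\qquad\text{and}\qquad \ln\min(n^*,N^*)\ge cR^ad^{1-a/2}\quad\text{if }a<2 .
\]
Moreover, if $R=1$ and $a=a(d)=o(\ln d)$, then $n^*$ and $N^*$ grow faster than every power of $d$.
\end{theorem}

For $\eps\ge1/d$, the two theorems determine $\ln n^*$ and $\ln N^*$ up to a constant factor when $a>2$. They do so up to a factor of order $\ln d$ when $a=2$, and of order $\ln^3d$ when $a<2$. The case $R=1$ is the table of the introduction.

\section{Random projections and translations}\label{sec:proj}

Unless stated otherwise, in this section $\nu$ is a finite measure on the unit ball of $\R^d$ with $\int ss^\top\nu(ds)\succeq\alpha I$ for some $\alpha>0$. Let $\omega=(\tau_k,s_k)_{k\ge1}$, with $\tau_1<\tau_2<\cdots$, be a Poisson process on $(0,\infty)\times\R^d$ of intensity $d\tau\,\nu(ds)$. Let $\xi_1,\xi_2,\dots$ be independent Gamma variables of shape $3$, independent of $\omega$. We use a shot noise series in the manner of~\cite{bondesson82}.

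\begin{property}[Series representation]
There is a function $\lambda$ with $1\le\lambda(\tau)\le5e^\tau$ such that $X=\sum_k\xi_ks_k/\lambda(\tau_k)$ follows $\G_d(0,\nu)$.
\end{property}
\begin{proof}
Let $\lambda(\cdot)$ be the inverse of $\lambda\mapsto\int_1^\lambda(u-1)^2u^{-3}du$. This integral is at least $\ln\lambda-3/2$, which gives the bound. The points $(\xi_k/\lambda(\tau_k),s_k)$ form a Poisson process whose intensity with respect to $dr\,\nu(ds)$ is
\[
\int_1^\infty\frac{\lambda^3r^2e^{-\lambda r}}2\,\frac{(\lambda-1)^2}{\lambda^3}\,d\lambda=\frac{e^{-r}}r .\qedhere
\]
\end{proof}

Suppose that $y=\sum_kw_ks_k$, with coefficients that depend on $\omega$ but not on $\xi$. Then translating $X$ by $y$ amounts to translating each $\xi_k$ by $h_k=\lambda(\tau_k)w_k$. The cost of the latter operation is computed in Appendix~\ref{app}. To find good coefficients, we use the (relaxed) \emph{Kaczmarz step} along a vector $s$ of the unit ball:
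\begin{equation}\label{eq:step}
u\longmapsto u'=u-\ip us s,\qquad\text{for which}\qquad |u'|^2\le|u|^2-\ip us^2 .
\end{equation}

Fix $T\ge0$. Let $S$ be the matrix whose columns are the $s_k$ with $\tau_k\le T$, and let $W$ be the span of the eigenvectors of $SS^\top$ with eigenvalue at most $1/4$. Every $u\perp W$ can be written $u=Sw$ with $|w|\le2|u|$.

\begin{property}[Few directions are missed]\label{prop:dim}
For $k\ge1$, $\ \Prob(\dim W\ge k)\le\binom dk(4e^{-\alpha T})^k$.
\end{property}
\begin{proof}
Let $\Pi$ be the composition of the steps along the columns of $S$, in chronological order. Summing~\eqref{eq:step} shows that $I-\Pi=SD$ for a matrix $D$ of operator norm at most $1$. For $v\in W$ we get $|v-\Pi^\top v|\le|S^\top v|\le|v|/2$. So if $\dim W\ge k$, then $\Pi$ has $k$ singular values at least $1/2$, and the sum of the principal $k\times k$ minors of $\Pi^\top\Pi$ is at least $4^{-k}$.

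Each of these minors is the squared volume of the image of a coordinate $k$-cube. Let $\pi$ be the orthogonal projection on the span of a $k$-dimensional parallelepiped. A step along $s$ multiplies its squared volume by $1-(2-|s|^2)|\pi s|^2\le1-|\pi s|^2$. Since $\int|\pi s|^2\nu(ds)\ge\alpha k$, each minor has expectation at most $e^{-\alpha kT}$. Markov's inequality concludes.
\end{proof}

\begin{property}[Small translations]\label{prop:cont}
Let $P=\G_d(b,\nu)$, where $\nu$ is any Thorin measure with $\int_{|s|\le1}ss^\top\nu(ds)\succeq\frac34aI$. For all $T\ge0$ and $y\in\R^d$,
\[
\TV(P*\delta_y,P)\le4de^{-aT/2}+5e^T|y| .
\]
In particular, $P$ has a density.
\end{property}
\begin{proof}
Convolution contracts total variation. We may therefore replace $\nu$ by its restriction to an annulus $\{r\le|s|\le1\}$, which is finite and has $\alpha=a/2$ for small $r$. With probability at least $1-4de^{-aT/2}$ we have $W=\{0\}$. Then $y=Sw$ with $|w|\le2|y|$, so that $|h|\le10e^T|y|$. Apply Property~\ref{prop:shift}(i) conditionally on $\omega$. Finally, a measure whose translates are continuous in total variation is absolutely continuous.
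\end{proof}

Larger translations need more care. The residual of the Kaczmarz method decays at rate $\alpha$ in mean square, but this can fail to hold with high probability. Indeed, it may point along a direction that is served by few jumps. We remove such directions greedily, using a dictionary of polynomial size.

\begin{property}[Kaczmarz method with greedy corrections]\label{prop:kacz}
There is a set $\mathcal D$ of at most $2d^4$ vectors of the unit ball, depending only on $\nu$, with the following property. Let $L\ge1$, $0<\eta\le1/4$, $\alpha'=\alpha(1-\eta)$ and $J=1+\lfloor\alpha TL/(2\eta)\rfloor$. For each $y\in\R^d$, with probability at least $1-e^{-L}$ over $\omega$, we can write
\[
y=\sum_{\tau_k\le T}w_ks_k+\sum_{j\le J}\beta_jz_j+u,\qquad z_j\in\mathcal D,\quad|\beta_j|\le|y|,\quad|u|\le|y|,
\]
where
\begin{equation}\label{eq:decay}
|u|^2\le|y|^2e^{1-\alpha'T}\qquad\text{and}\qquad\sum_{\tau<\tau_k\le T}w_k^2\le|y|^2e^{1-\alpha'\tau}\quad\text{for all }\tau\in[0,T] .
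\end{equation}
\end{property}
\begin{proof}
By Carath\'eodory's theorem, there is a positive measure on the unit ball with at most $d^2+d^4$ atoms and with the same moments of orders two and four as $\nu$. Let $\mathcal D$ be its support. For every unit vector $e$,
\begin{equation}\label{eq:four}
\int\ip es^4\nu(ds)\le\max_{z\in\mathcal D}\ip ez^2\int\ip es^2\nu(ds) .
\end{equation}
Put $\theta=2\eta/L$ and start from the residual $u=y$. At each time $\tau_k\le T$, make a step along $s_k$, and call $w_k$ its coefficient. At time $0$, and after each such step, make steps along vectors $z\in\mathcal D$ with $\ip{\hat u}z^2>\theta$ for as long as there is one, ties being broken by a fixed order. Stop everything as soon as $|u|^2\le|y|^2e^{-\alpha T}$, and set the later $w_k$ to zero. Each greedy step multiplies $|u|^2$ by at most $e^{-\theta}$, so there are at most $J$ of them.

Let $u_\tau$ be the residual after all the steps made up to time $\tau$. Let $Z_\tau=|u_\tau|^{2L}$ before stopping and $Z_\tau=0$ afterwards. The arrival of a vector $s$ multiplies $Z_\tau$ by at most $e^{-Lx(s)}$, where $x(s)=\ip{\hat u_\tau}s^2$. Before stopping, no greedy step is available at $u_\tau$, so~\eqref{eq:four} gives
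\[
\int(e^{-Lx}-1)\,d\nu\le-L\int x\,d\nu+\frac{L^2}2\int x^2d\nu\le-L(1-\eta)\int x\,d\nu\le-L\alpha' .
\]
Hence $e^{L\alpha'\tau}Z_\tau$ is a nonnegative supermartingale. By the maximal inequality, it stays below $e^L|y|^{2L}$ with probability at least $1-e^{-L}$. On this event $|u_\tau|^2\le|y|^2e^{1-\alpha'\tau}$ for all $\tau\le T$, the bound being automatic after stopping. Finally, $\sum_{\tau_k>\tau}w_k^2\le|u_\tau|^2$ by~\eqref{eq:step}.
\end{proof}

We now choose the parameters. Given $a>0$ and $1\le R\le\sqrt d$, let
\begin{equation}\label{eq:eta}
T=\ln\frac{\sqrt d}R,\qquad \eta=\frac{a-2}{4a}\ \text{ if }a>2,\qquad \eta=\frac1{4+T}\ \text{ if }a\le2 .
\end{equation}
Take $\alpha=a(1-\eta)$, so that $\alpha'\ge a(1-2\eta)$. If $a>2$, then $\alpha'\ge(a+2)/2>2$. If $a\le2$, then $(a-\alpha')T\le4$ and $T\le\kappa$. With the substitution $x=e^{2\tau}$ in the definition of $\kappa$, we obtain in both cases, for $L\ge\ln(3d)$,
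\begin{equation}\label{eq:num}
R^2\Big(1+e^{(2-\alpha')T}+\int_0^Te^{(2-\alpha')\tau}d\tau\Big)\le C\kappa,\qquad J\le C\kappa L^2,\qquad \eta^{-1}\le CL .
\end{equation}

\begin{theorem}[Domination of the translates]\label{thm:dom}
Let $L\ge\ln(3d)$ and $\sigma\ge e^{-L}$. Let $\nu$ be a measure on the unit ball, of mass at most $e^L$, with $\int ss^\top\nu(ds)\succeq a(1-\eta)I$, and let $f=\G_d(0,\nu)*\varphi_\sigma$. There is a probability density $q$ such that
\begin{equation}\label{eq:dom}
\int\big(f(x-y)-\Lambda q(x)\big)_+dx\le5e^{-L}\qquad\text{for all }|y|\le RL,
\end{equation}
with $\Lambda=\exp(C\kappa L^3)$.
\end{theorem}
\begin{proof}
Let $M$ be the number of columns of $S$. As $\E M\le Te^L\le e^{2L}$, we have $M\le e^{3L}$ outside an event of probability $e^{-L}$. Apply Property~\ref{prop:dim} with $k=\lceil4e^2de^{-\alpha T}+L\rceil$, and note that $de^{-\alpha T}=R^2e^{(2-\alpha)T}\le C\kappa$. This gives $\dim W\le C\kappa+L$ outside an event of probability $e^{-L}$. Call $\omega$ \emph{good} if both bounds hold.

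We first define $q$, without reference to $y$. For good $\omega$, consider the vectors
\[
\sum_{j\le J}\beta_jz_j+v,\qquad z_j\in\mathcal D,\quad|\beta_j|\le RL,\quad v\in W,\quad|v|\le RL .
\]
They have norm at most $(J+1)RL$, and lie in at most $(2d^4)^J$ subspaces of dimension at most $J+\dim W$. By~\eqref{eq:num}, they admit an $e^{-2L}$-net $\mathcal N_\omega$ with $\ln|\mathcal N_\omega|\le C\kappa L^3$. Let $q_\omega$ be the conditional density, given $\omega$, of the vector obtained from the series $X$ by three changes:
\begin{itemize}
\item $\xi_1,\dots,\xi_M$ are replaced by independent variables with the density $\bar g$ of Property~\ref{prop:shift}(ii);
\item an independent uniform element of $\mathcal N_\omega$ is added;
\item an independent $\mathcal N(0,\sigma^2I)$ vector is added.
\end{itemize}
For the other $\omega$, let $q_\omega=\varphi_\sigma$. Put $q=\E q_\omega$.

Now fix $|y|\le RL$. With probability at least $1-3e^{-L}$, $\omega$ is good and the decomposition of Property~\ref{prop:kacz} holds. Write its last term as $u=Sw'+v$, where $v$ is the projection of $u$ on $W$ and $|w'|\le2|u|$. Then $y$ is within $e^{-2L}$ of $S(w+w')+z$ for some $z\in\mathcal N_\omega$. The coefficients $h_k=\lambda(\tau_k)(w_k+w_k')$ satisfy
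\[
|h|^2\le50\Big(|w|^2+\int_0^T2e^{2\tau}\sum_{\tau<\tau_k\le T}w_k^2\;d\tau+4e^{2T}|u|^2\Big)\le C\kappa L^2
\]
by~\eqref{eq:decay} and~\eqref{eq:num}.

Condition on such an $\omega$. By Property~\ref{prop:shift}(ii), the distribution of $(\xi_k+h_k)_{k\le M}$ is at most $\exp(C\kappa L^3)\,\bar g^{\otimes M}$ plus a measure of mass $e^{-L}$. The Dirac mass at $z$ is at most $|\mathcal N_\omega|$ times the uniform distribution on $\mathcal N_\omega$. The remaining translation is absorbed by the Gaussian noise, at a cost $e^{-2L}/\sigma\le e^{-L}$ in total variation. So the conditional density of the translated vector is at most $\Lambda q_\omega$ plus a function of integral $2e^{-L}$. Averaging over $\omega$ gives~\eqref{eq:dom}.
\end{proof}

When $\alpha$ is of order $L$, the jumps of size about one suffice and no correction is needed.

\begin{property}[Domination for light tails]\label{prop:light}
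There is an absolute constant $C_0\ge1$ with the following property. If $L\ge1$, $\sigma\ge e^{-L}$ and $\alpha\ge C_0L$, then $f=\G_d(0,\nu)*\varphi_\sigma$ satisfies~\eqref{eq:dom} with $R=1$, $q=f$ and $\Lambda=e^{C_0L}$.
\end{property}
\begin{proof}
All constants in this proof are absolute. Consider the jumps $r_ks_k$ of $X\sim\G_d(0,\nu)$ with $r_k\in[1,2]$, and order them by independent uniform times in $[0,1]$. The vectors $s_k$ arrive with intensity $c_0\nu$, where $c_0=\int_1^2r^{-1}e^{-r}dr$. The $r_k$ are independent with density $g_1(r)=e^{-r}/(c_0r)$ on $[1,2]$. Let $\chi(r)=(r-1)(2-r)/2$. For $|w|\le1$, the map $r\mapsto r+w\chi(r)$ is a diffeomorphism of $[1,2]$. It sends $g_1$ to a density $g_{1,w}$ with $|g_{1,w}/g_1-1|\le C|w|$.

Start from $u=y$, with $0<|y|\le L$. At the $k$th jump, put
\[
x_k=\ip{\hat u}{s_k}^2,\qquad w_k=\frac{\ip u{s_k}}{\max(1,|u|)},\qquad r_k'=r_k+w_k\chi(r_k),
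\]
and replace $u$ by $u-w_k\chi(r_k)s_k$. Stop when $\sum x_k$ exceeds $C_1L$, and leave the other jumps unchanged. If $X'$ is built from the modified jumps, then $X+y=X'+u$ for the final residual $u$.

We have $\sum w_k^2\le\sum x_k\le C_1L+1$. Given the sequence $(s_k)$, the coefficient $w_k$ is a function of $r'_1,\dots,r'_{k-1}$. So the likelihood ratio of the modified sizes to the original ones is $\prod_k g_{1,w_k}(r_k')/g_1(r_k')$. Under the modified distribution, the $k$th factor has conditional mean at most $1+Cw_k^2$. The product therefore has mean at most $e^{C(C_1L+1)}$. By Markov's inequality, if $C_0$ is large in terms of $C_1$, the distribution of $X'$ is at most $e^{C_0L}$ times that of $X$, plus a measure of mass $e^{-L}$.

It remains to bound $u$. Until the procedure stops, $\exp(c_0\alpha t/2-\sum x_k)$ is a supermartingale in the time $t$, because $1-e^{-x}\ge x/2$ on $[0,1]$. Hence the procedure stops by time $1$ with probability at least $1-e^{-L}$, again for $C_0$ large. Next, with $c_1=\E\chi(r_1)/2$, the sequence $\exp\big(\sum(c_1-\chi(r_k))x_k\big)$ is a supermartingale. We take $C_1=7/c_1$ and find that $\sum\chi(r_k)x_k\ge6L$ with probability at least $1-2e^{-L}$.

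Let $\Phi(t)=\ln t$ for $t\le1$ and $\Phi(t)=t-1$ for $t\ge1$. This function is concave, with $t\Phi'(t)=\max(1,t)$. The $k$th step multiplies $|u|$ by at most $1-\chi(r_k)x_k/(2\max(1,|u|))$, so it lowers $\Phi(|u|)$ by at least $\chi(r_k)x_k/2$. As $\Phi(|y|)\le L$, we end with $|u|\le e^{-2L}$ on the event above. The Gaussian noise absorbs this residual at a cost $e^{-L}$.
\end{proof}

\section{Approximation by finite Gamma convolutions}\label{sec:approx}

For $\nu$ with bounded support, let $P^\circ_\nu$ be the distribution $\G_d(0,\nu)$ translated to have mean zero. Let $\rho$ be the product of a Gamma variable of shape $2$ and an independent variable of density $2(1-v)$ on $[0,1]$. When $f$ is the convolution of $\varphi_\sigma$ with a probability measure, put
\[
F_sf=\tfrac12\,\E\big[\partial_{\hat s}^2f(\cdot-\rho s)\big],\qquad A_\nu f=\int|s|^2F_sf\;\nu(ds) .
\]
The derivatives of order $k\le3$ of such an $f$ along unit vectors have $L^1$ norm at most $C\sigma^{-k}$, with $C$ absolute.

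\begin{property}[Comparison of two Thorin measures]\label{prop:duh}
$\|P^\circ_\nu*f-P^\circ_{\nu'}*f\|_1\le\|A_\nu f-A_{\nu'}f\|_1$.
\end{property}
\begin{proof}
By Taylor's formula,
\[
A_\nu f=\iint\big(f(\cdot-rs)-f+r\partial_sf\big)\frac{e^{-r}}r\,dr\,\nu(ds).
\]
Thus $A_\nu$ is the Fourier multiplier by the characteristic exponent of $P^\circ_\nu$. Comparing Fourier transforms, we get
\[
(P^\circ_\nu-P^\circ_{\nu'})*f=\int_0^1P^\circ_{t\nu+(1-t)\nu'}*(A_\nu f-A_{\nu'}f)\,dt.
\]
Convolution with a probability measure is a contraction of $L^1$.
\end{proof}

We will replace $\nu$ by a random sample of its atoms. We do so one block at a time, so that the other blocks supply the noise required by Theorem~\ref{thm:dom}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i), and of its version in (iii)]
Let $P=\G_d(b,\nu)\in\T_d(a,R)$ have mean $m$, and work in adapted coordinates. It suffices to reach an error $C\eps$ with $C$ absolute.

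\emph{Step 1: parameters.} We have $V:=\int|s|^2\nu(ds)\le\bar V:=2adR^2$. By Property~\ref{prop:cont}, there is $\sigma\in[(\eps/2d)^C,1]$ such that the following holds.
\begin{itemize}
\item[(S)] If the Thorin measure of a distribution satisfies the assumption of Property~\ref{prop:cont}, then adding an independent vector $Y$ with $\E|Y|\le\sigma\sqrt d$ moves this distribution by at most $\eps$.
\end{itemize}
Let $r_0=\eps\sigma^3/(1+\bar V)$. Take $L=C\ln(2d/\eps)$ with $C$ so large that
\begin{equation}\label{eq:L}
e^L\ge3d+\sigma^{-1}+\bar Vr_0^{-2}\qquad\text{and}\qquad\bar V\sigma^{-2}e^{-L/2}\le\eps .
\end{equation}
In case (i), $\eta$ is given by~\eqref{eq:eta} and $\Lambda$ by Theorem~\ref{thm:dom}.

In case (iii), we compute $\sigma$ from Property~\ref{prop:cont} with $a$ replaced by $1$. Since $\T_d(a,1)$ decreases with $a$, we may assume that $a=2C_0L$, and~\eqref{eq:L} then holds for an absolute $C$. We take $\eta=1/4$ and $\Lambda=e^{C_0L}$, and use Property~\ref{prop:light} in place of Theorem~\ref{thm:dom}. In this case all constants in this section and the next are absolute.

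\emph{Step 2: removing the tiny atoms.} Let $s^*=\max(|s|,r_0)\hat s$, and let $\nu^*$ be the image of $|s|^2|s^*|^{-2}\nu(ds)$ under $s\mapsto s^*$. This preserves both $V$ and $\int_{|s|\le1}ss^\top\nu(ds)$, and $\nu^*$ has mass at most $Vr_0^{-2}\le e^L$. By Property~\ref{prop:duh},
\[
\|(P^\circ_\nu-P^\circ_{\nu^*})*\varphi_\sigma\|_1\le\int|s|^2\,\|F_s\varphi_\sigma-F_{s^*}\varphi_\sigma\|_1\,\nu(ds)\le CVr_0\sigma^{-3}\le C\eps .
\]

\emph{Step 3: sampling against a fixed noise.} Let $\mu$ be a measure with bounded support and mass at most $e^L$, such that $\int_{|s|\le1}ss^\top\mu(ds)\succeq a(1-\eta)I$. Then $f=P^\circ_\mu*\varphi_\sigma$ satisfies~\eqref{eq:dom} for some density $q$. Indeed, this holds for the restriction of $\mu$ to the unit ball, and~\eqref{eq:dom} is preserved when $f$ and $q$ are convolved with the same probability measure.

For a unit vector $e$, we have $\partial_e^2\varphi_\sigma=\sigma^{-2}\zeta\varphi_\sigma$, where $\zeta(x)=\ip ex^2/\sigma^2-1$ satisfies $\int\zeta^2\varphi_\sigma=2$. Since $|\zeta|\le e^{L/2}+e^{-L/2}\zeta^2$, the function $|\partial_e^2f|$ is at most $\sigma^{-2}e^{L/2}f$ plus a function of integral $2\sigma^{-2}e^{-L/2}$. Also, $\Prob(\rho>L)\le(1+L)e^{-L}$. With $\Lambda'=\sigma^{-2}e^{L/2}\Lambda$, inequality~\eqref{eq:dom} thus gives
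\begin{equation}\label{eq:trunc}
\big\|(|F_sf|-\Lambda'q)_+\big\|_1\le C\sigma^{-2}e^{-L/2}\le C\eps/V\qquad\text{for }0<|s|\le R .
\end{equation}
Draw $Y_1,\dots,Y_{n_0}$ independently from $|s|^2\nu^*(ds)/V$, and put
\[
\tilde\nu=\frac V{n_0}\sum_{i\le n_0}|Y_i|^{-2}\delta_{Y_i}.
\]
This measure has mass at most $e^L$ and expectation $\nu^*$. Truncate each function $F_{Y_i}f$ at the levels $\pm\Lambda'q$. We bound the variance of the truncated parts pointwise, and use~\eqref{eq:trunc} for the remainders. This yields
\[
\E\|A_{\tilde\nu}f-A_{\nu^*}f\|_1\le\frac{V\Lambda'}{\sqrt{n_0}}+C\eps .
\]
The same variance computation gives, with the Hilbert--Schmidt norm for matrices,
\[
\E\Big\|\int_{|s|\le1}ss^\top d(\tilde\nu-\nu^*)\Big\|\le\frac V{\sqrt{n_0}},\qquad \E\Big|\int s\,d(\tilde\nu-\nu^*)\Big|\le\frac V{r_0\sqrt{n_0}} .
\]
With positive probability, none of the three quantities exceeds four times its bound. So for some $n_0\le\Lambda^2e^{CL}$, there is a realization with
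\begin{equation}\label{eq:sample}
\|A_{\tilde\nu}f-A_{\nu^*}f\|_1\le C\eps,\qquad\int_{|s|\le1}ss^\top d\tilde\nu\succeq a\Big(1-\frac\eta2\Big)I,\qquad\Big|\int s\,d(\tilde\nu-\nu^*)\Big|\le\sigma .
\end{equation}

\emph{Step 4: replacing the blocks.} Let $B=\lceil2/\eta\rceil$. We construct $\nu_1,\dots,\nu_B$ in turn. At stage $j$, the measure
\[
\mu_j=B^{-1}\big(\nu_1+\dots+\nu_{j-1}+(B-j)\nu^*\big)
\]
meets the assumptions of Step 3, because $(1-1/B)(1-\eta/2)\ge1-\eta$. Let $\nu_j$ be the resulting measure $\tilde\nu$. By Property~\ref{prop:duh} and~\eqref{eq:sample},
\[
\big\|(P^\circ_{\mu_j+\nu^*/B}-P^\circ_{\mu_j+\nu_j/B})*\varphi_\sigma\big\|_1\le C\eps/B .
\]
These differences telescope from $\nu^*$ to $\nu'=B^{-1}\sum_j\nu_j$. We add the error of Step 2 and remove the Gaussian noise on both sides with (S). This gives
\begin{equation}\label{eq:approx}
\TV(P,\delta_m*P^\circ_{\nu'})\le C\eps .
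\end{equation}
The measure $\nu'$ has mass at most $e^L$, and at most $n=Bn_0\le\Lambda^2e^{CL}$ atoms, all of norm at most $R$.

\emph{Step 5: removing the drift.} The drift of $\delta_m*P^\circ_{\nu'}$ is $m-\int s\,d\nu'$. By~\eqref{eq:sample}, it is within $\sigma$ of
\[
b^*=m-\int s\,d\nu^*=b+\int\Big(1-\frac{|s|}{|s^*|}\Big)s\,\nu(ds) .
\]
By (S), $P$ is therefore within $C\eps$ of $\G_d(b^*,\nu')$. If $b^*\neq0$, then $P$ is also within $C\eps$ of $\G_d(0,\nu'+k\delta_{b^*/k})$ for large $k$, by (S) and the law of large numbers. In the original coordinates, $b^*$ and the atoms of $\nu'$ lie in $\R_+^d$. We have found a Gamma convolution with at most $n+1$ atoms.
\end{proof}

\section{Estimation}\label{sec:est}

We use two classical results, both proved in~\cite{dl}. Let $\Delta(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over half-spaces $H$. The constants in the two statements are absolute.
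\begin{itemize}
\item \emph{Vapnik--Chervonenkis inequality.} The empirical measure of $C(d+\ln(1/\eps))$ observations from $P$ is within $\Delta$-distance $1/32$ of $P$ with probability at least $1-\eps$.
\item \emph{Minimum distance selection}~\cite{yatracos}. Given distributions $Q_1,\dots,Q_M$ and $N$ observations from any $P$, one can select an index $\hat\imath$ such that $\E\,\TV(Q_{\hat\imath},P)\le3\min_i\TV(Q_i,P)+C\sqrt{\ln(2M)/N}$.
\end{itemize}
The class $\T_d(a,R)$ is not totally bounded, since it is invariant under scaling. A crude fit of the projections is enough to localize it. We keep the values $\sigma,L,\bar V,n$ of Section~\ref{sec:approx}.

\begin{property}[Local entropy]\label{prop:cover}
Let $P_0\in\T_d(a,R)$. There are $M$ Gamma convolutions with at most $n+1$ atoms, where $\ln M\le Cnd(L+\ln n)$, such that every $P\in\T_d(a,R)$ with $\Delta(P,P_0)\le1/8$ is within total variation $C\eps$ of one of them.
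\end{property}
\begin{proof}
Let $|\cdot|_P$ be the Euclidean norm of coordinates adapted to $P$, let $|\cdot|_P^*$ be its dual, and let $m_P$ be the mean of $P$. By Chebyshev's inequality, for $t\ne0$ the slab
\[
H_P(t)=\big\{x:|\ip t{x-m_P}|\le3\sqrt{\bar V}\,|t|_P^*\big\}
\]
has $P$-probability at least $8/9$. By Property~\ref{prop:cont}, there is $\ell\ge(2d)^{-C}$ such that translations with $|y|_P\le10\ell$ move $P$ by at most $1/10$. Comparing ten disjoint translates, we see that $\ip tX$ falls in an interval of length less than $\ell|t|_P^*$ with $P$-probability at most $1/5$.

Suppose that $\Delta(P,P_0)\le1/8$. Then $P(H_{P_0}(t))\ge8/9-1/4>1/2$. Hence $6\sqrt{\bar V}|t|_{P_0}^*\ge\ell|t|_P^*$, and the slabs $H_{P_0}(t)$ and $H_P(t)$ meet. The same holds with $P$ and $P_0$ exchanged. So the two norms agree up to a factor $D=e^{CL}$, and $|m_P-m_{P_0}|_{P_0}\le D$.

Now work in the coordinates adapted to $P_0$. By (S) and~\eqref{eq:approx}, $P$ is within $C\eps$ of $\delta_{m_P}*P^\circ_{\nu'}*\varphi_{\sigma/D}$. This distribution is determined by $m_P$, by $n$ shapes in $[0,e^L]$ and by $n$ atoms of norm at most $DR$. Since $A_{\alpha\delta_s}f=\frac\alpha2\E[\partial_s^2f(\cdot-\rho s)]$, Property~\ref{prop:duh} shows that it is $e^{CL}$-Lipschitz in total variation with respect to each parameter. A grid of mesh $e^{-CL}/n$ thus gives a $C\eps$-cover of the announced size. From each ball of the cover that meets the set to be covered, pick an element of this set, and replace it by its approximation from Section~\ref{sec:approx}.
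\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii), and of its version in (iii)]
The elements of $\T_d(a,R)$ have densities, so we may fix a sequence that is dense in it for total variation. Split the sample into two halves. Let $P_0$ be the first term of the sequence within $\Delta$-distance $1/16$ of the empirical measure of the first half, or simply the first term if there is none. With the second half, select $\widehat P$ among the Gamma convolutions that Property~\ref{prop:cover} attaches to $P_0$. Each half has size $Cnd(L+\ln n)/\eps^2$.

Let $\delta$ be the infimum in the statement. If $\delta\ge1/32$, there is nothing to prove. Otherwise, some term $P_1$ of the sequence has $\TV(P,P_1)\le\min(\delta+\eps,1/32)$. With probability at least $1-\eps$, $P_1$ is within $\Delta$-distance $1/16$ of the empirical measure, and then $\Delta(P_1,P_0)\le1/8$. It follows that $\E\,\TV(\widehat P,P)\le3\delta+C\eps$. We conclude by rescaling $\eps$, since $n\le\Lambda^2e^{CL}$.
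\end{proof}

\begin{remark}[Heavy tails]
Suppose that $P=\G_d(b,\nu)$ satisfies only the first two conditions of~\eqref{eq:class}. Deleting the part of $\nu$ outside the ball of radius $R$ gives a distribution $P_R\in\T_d(a,R)$. The norm of the deleted vector is at most a variable $Z$ with $-\ln\E e^{-tZ}=\int_{|s|>R}\ln(1+t|s|)\,\nu(ds)$. Property~\ref{prop:cont} and the inequality $\min(1,x)\le2(1-e^{-x})$ give, for every $T\ge0$,
\[
\TV(P,P_R)\le4de^{-aT/2}+2\int_{|s|>R}\ln\big(1+5e^T|s|\big)\,\nu(ds) .
\]
Fix $a>2$ and $\eps$, and take $T$ of order $\ln d$. If $\nu(|s|>u)\le Cd\,\bar F(u)$ for $u\ge1$, Theorem~\ref{thm:upper} applies with the following values.
\begin{center}
\begin{tabular}{llll}
\toprule
Tail & $\bar F(u)$ & $R$ & Observations and atoms\\
\midrule
Weibull & $\exp(-u^\gamma)$ & $(\ln d)^{O(1)}$ & $\exp\big((\ln d)^{O(1)}\big)$\\
log-Normal & $\exp(-\gamma\ln^2u)$ & $\exp\big(O(\sqrt{\ln d})\big)$ & $\exp\big(d^{o(1)}\big)$\\
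Pareto, $\gamma>2$ & $u^{-\gamma}$ & $d^{1/\gamma+o(1)}$ & $\exp\big(d^{2/\gamma+o(1)}\big)$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $d\to\infty$, in one of two regimes. In the first, $a$ is fixed and all estimates are uniform in $1\le R\le d^{1/4}$. In the second, $R=1$ and $1\le a=o(\ln d)$, and all constants are absolute. The restriction $a\ge1$ is harmless, as $\T_d(a,1)$ decreases with $a$.

We add many rare factors to a vector of independent Gamma variables. The factors are chosen so that the dominant one leaves a recognizable trace on the observation.

\begin{definition}[Codes]
A \emph{code} consists of a mass $\beta\in(0,d^{1/8}]$, a random vector $v$ that takes finitely many values of norm at most $R$, Borel sets $\mathcal E(v)\subset\R^d$, and a number $p\in(0,1)$, such that:
\begin{itemize}
\item $\Prob(x\in\mathcal E(v))\le p$ for every $x\in\R^d$;
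\item some matrix $U$ with $\|U\|,\|U^{-1}\|\le2\sqrt d$ maps the canonical basis $e_1,\dots,e_d$ and all the values of $v$ into $\R_+^d$.
\end{itemize}
\end{definition}

Given a code, let $n=\lfloor p^{-1/4}\rfloor$, let $\mathbf v=(v_1,\dots,v_n)$ be independent copies of $v$, and put
\begin{equation}\label{eq:hard}
X=\sum_{j\le d}\gamma_je_j+\sum_{i\le n}G_iv_i .
\end{equation}
Here the $\gamma_j$ and the $G_i$ are independent Gamma variables, of shapes $a$ and $\beta/n$ respectively. Let $P_{\mathbf v}$ be the distribution of $X$ given $\mathbf v$, and let $i^*$ be the index of the largest $G_i$. For large $d$, the Thorin measure of $P_{\mathbf v}$ satisfies~\eqref{eq:class}, so the image of $P_{\mathbf v}$ under $U$ belongs to $\T_d(a,R)$.

\begin{property}\label{prop:code}
Suppose that $\ln(1/p)/\ln d\to\infty$ and $\Prob(X\in\mathcal E(v_{i^*}))\ge3/4-o(1)$. Then $\ln\min(n^*,N^*)\ge c\ln(1/p)$ for $\eps\le1/2$ and large $d$.
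\end{property}
\begin{proof}
Let $Q$ be a random probability measure, possibly dependent on $\mathbf v$, and let
\[
I_Q=\{i:Q(\mathcal E(v_i))>\sqrt p\}.
\]
The union of the $\mathcal E(v_i)$ over $i\notin I_Q$ has $Q$-measure at most $n\sqrt p=o(1)$. Draw $X$ by~\eqref{eq:hard} with fresh Gamma variables. Then $i^*$ is uniform and independent of $(\mathbf v,Q)$. The vector $X$ lies in the union as soon as $X\in\mathcal E(v_{i^*})$ and $i^*\notin I_Q$. Therefore
\begin{equation}\label{eq:key}
\E\,\TV(Q,P_{\mathbf v})\ge\frac34-\frac{\E|I_Q|}n-o(1) .
\end{equation}
Note that if $Q$ is independent of $v_i$, then $\Prob(i\in I_Q)\le\sqrt p$ by Markov's inequality.

\emph{Observations.} Let $\theta=\min(a,1)/4$. Apply Property~\ref{prop:cont} conditionally on $G_i$, with $e^T=G_i^{-1/2}$ when $G_i\le1$. It shows that deleting the term $G_iv_i$ moves $P_{\mathbf v}$ by at most
\[
9dR\,\E G_i^\theta=9dR\,\frac{\Gamma(\theta+\beta/n)}{\Gamma(\beta/n)}\le\frac{Cd^2}n .
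\]
After this deletion, the data are independent of $v_i$. So if $Q$ is computed from $N\le\sqrt n$ observations, then $\Prob(i\in I_Q)\le\sqrt p+CNd^2/n=o(1)$. By~\eqref{eq:key}, its risk exceeds $1/2$ for some $\mathbf v$. Hence $N^*>\sqrt n$.

\emph{Atoms.} We now transport everything by $U$. Suppose that each $P_{\mathbf v}$ is within $1/2$ of the distribution of $\sum_{i\le n_1}Z_iu_i$, where the $Z_i\ge0$ are independent and the $u_i$ are unit vectors of $\R_+^d$. Let $H=d^2$, so that $P_{\mathbf v}(|x|\ge H)=o(1)$ uniformly in $\mathbf v$. By positivity, replacing each $Z_i$ by $\min(Z_i,H)$ does not alter the sum when its norm is below $H$. It therefore increases the distance to $P_{\mathbf v}$ by at most $o(1)$.

By Property~\ref{prop:cont}, there is $\sigma=d^{-C}$ such that convolution with $\varphi_\sigma$ moves each $P_{\mathbf v}$ by $o(1)$. Let $k=\lceil Hdn_1/\sigma\rceil$. Round each $u_i$ to a $1/k$-net of the unit ball. Round each truncated $Z_i$ to a multiple of $H/k$, and the values of its distribution function to multiples of $1/k$. Under a suitable coupling, the sum moves by $O(n_1H/k)=o(\sigma)$ in mean. After convolution with $\varphi_\sigma$, we obtain a distribution $Q$ with $\TV(Q,P_{\mathbf v})\le1/2+o(1)$. It belongs to a fixed family $\mathcal Q$ with $\ln|\mathcal Q|\le Cn_1(d+k)\ln k\le(dn_1)^C$.

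For each fixed $Q'\in\mathcal Q$, the variable $|I_{Q'}|$ is binomial, and $\E e^{|I_{Q'}|}\le e^{2n\sqrt p}$. By Jensen's inequality, $\E|I_Q|\le\ln|\mathcal Q|+2n\sqrt p$. This contradicts~\eqref{eq:key} unless $(dn_1)^C\ge n/5$. Since $\ln n/\ln d\to\infty$, we get $\ln n^*\ge c\ln n$.
\end{proof}

It remains to construct two codes.

\subsection{Sparse factors that cross the boundary}

Let $\beta=d^{1/8}$ and
\[
K=\Big\lfloor\Big(\frac{R\ln d}{24(2a+1)}\Big)^2\Big\rfloor ,
\]
which tends to infinity in both regimes. Let $A$ be a uniform subset of size $K$ of $\{1,\dots,d-1\}$, and let
\[
v=\frac R{\sqrt2}\big(e_d-K^{-1/2}\mathbf 1_A\big),\qquad Ux=x+x_d(1,\dots,1,0) .
\]
Put $\mathrm{Neg}(x)=\{j<d:x_j<-1\}$ and
\[
\mathcal E(v)=\big\{x:\ |\mathrm{Neg}(x)|\le d^{3/4},\ \ |\mathrm{Neg}(x)\cap A|\ge K/4\big\} .
\]
We draw the elements of $A$ one at a time, and take a union bound over the draws that fall in $\mathrm{Neg}(x)$. This shows that $p=2^K(2d^{-1/4})^{K/4}$ is suitable. Hence $\ln(1/p)\ge\frac1{20}K\ln d$ for large $d$.

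In~\eqref{eq:hard}, the factors $v_i$ subtract a total of $R\sqrt{K/2}\sum_iG_i$ from the first $d-1$ coordinates. This total bounds $|\mathrm{Neg}(X)|$, and its mean is at most $d^{5/8}\ln d=o(d^{3/4})$.

The jumps of the $G_i$ together form a Poisson process of intensity $\beta r^{-1}e^{-r}dr$. The mean number of those above $r_1=\frac1{16}\ln d$ is at least $\beta e^{-r_1}/(1+r_1)$, which tends to infinity. So $G_{i^*}\ge r_1$ with probability $1-o(1)$. On this event, the factor $v_{i^*}$ subtracts at least $Rr_1/\sqrt{2K}\ge2a+1$ from each of its $K$ coordinates. Such a coordinate belongs to $\mathrm{Neg}(X)$ if $\gamma_j<2a$. These last events are independent and have probability at least $1/2$.

Therefore $\Prob(X\in\mathcal E(v_{i^*}))\to1$. Property~\ref{prop:code} gives the first bound of Theorem~\ref{thm:lower}, and also its last assertion.

\subsection{Dense factors seen through the smallest coordinates}

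Let $a<2$ and $\beta=1/20$. Let $A$ be uniform among all subsets of $\{1,\dots,d\}$, let $v=Rd^{-1/2}\mathbf 1_A$, and let $U=I$. For an integer $k$ to be chosen, let $\mathcal E(v)$ be the set of $x$ whose $k$ smallest coordinates have their indices outside $A$, ties being broken by the index. We can take $p=2^{-k}$.

The sum $G=\sum_iG_i$ is a Gamma variable of shape $\beta$, and $(G_i/G)_i$ is a Dirichlet vector. Hence
\[
\E\frac{G_{i^*}}G\ge\E\sum_i\frac{G_i^2}{G^2}=\frac{1+\beta/n}{1+\beta}\ge1-\beta,
\]
so that $\Prob(G_{i^*}<3G/4)\le1/5$. Fix $t\in(0,1)$ with $\Prob(G<2t)\le1/20$. With probability at least $3/4$, we then have $G_{i^*}\ge(G-G_{i^*})+t$.

Let $A^*$ be the support of $v_{i^*}$. On the event above, every $j\notin A^*$ with $\gamma_j<tR/\sqrt d$ satisfies
\[
X_j<RG_{i^*}/\sqrt d\le X_{j'}\qquad\text{for all }j'\in A^*.
\]
The number of indices $j\notin A^*$ with $\gamma_j<tR/\sqrt d$ is binomial. Its mean is
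\[
\tfrac d2\,\Prob\big(\gamma_1<tR/\sqrt d\big)\ge2cR^ad^{1-a/2},
\]
which tends to infinity. With $k=\lfloor cR^ad^{1-a/2}\rfloor$, we obtain $\Prob(X\in\mathcal E(v_{i^*}))\ge3/4-o(1)$. Property~\ref{prop:code} gives the second bound of Theorem~\ref{thm:lower}, whose proof is now complete.

\section{Conclusion}\label{sec:concl}

The convolutional structure of the Thorin class can overcome the curse of dimensionality for the joint distribution, and a single tail parameter decides when it does. Above the threshold $a=2$, the jumps hide one another well enough for the Thorin measure to be replaced by quasi-polynomially many atoms. Below it, the smallest coordinates of an observation can expose one factor, and stretched exponentially many observations and atoms are needed, whatever the method.

Our results count observations and atoms only. The estimator of Section~\ref{sec:est} is an exhaustive search, and we make no claim on running time. We also do not know whether a loss built from one-dimensional projections, such as that of~\cite{laverny}, attains the same sample size when $a>2$. This calls for a quantitative Cram\'er--Wold inequality on $\T_d(a,1)$ with a quasi-polynomial loss. Finally, the exact power of $\ln d$ in the exponent remains open for $a\le2$.

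\appendix
\section{Translations of independent Gamma variables}\label{app}

Let $g(x)=\frac12x^2e^{-x}\mathbf 1_{x>0}$, and let $g_0(x)=1/(\pi(1+x^2))$.

\begin{property}\label{prop:shift}
Let $\xi$ have density $g^{\otimes M}$ and let $h\in\R^M$.
\begin{enumerate}[label=(\roman*)]
\item The distributions of $\xi+h$ and $\xi$ are within $|h|/2$ in total variation.
\item Let $L\ge1$, $M\le e^{3L}$ and $\bar g=(1-e^{-3L})g+e^{-3L}g_0$. The distribution of $\xi+h$ is at most
\[
\exp\Big(C\big(L+\ln(1+|h|)\big)\big(L+|h|^2\big)\Big)\,\bar g^{\otimes M}
\]
plus a measure of mass $e^{-L}$, where $C$ is absolute.
\end{enumerate}
\end{property}
\begin{proof}
The function $\sqrt g$ is absolutely continuous on $\R$, and $\int g'^2/g=\E(2/\xi_1-1)^2=1$. Hence $\|\sqrt{g(\cdot-h_k)}-\sqrt g\|_2\le|h_k|/2$. The square of this Hellinger distance is subadditive over products, and the distance itself dominates total variation. This proves (i).

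For (ii), let $\ell_k=g(\cdot-h_k)/\bar g$. We have $\ell_k\le B:=Ce^{3L}(1+|h|^2)$, and we may assume that $\theta:=1/\ln B\le1$. For $0\le\ell\le B$,
\[
\ell^{1+\theta}\le1+(1+\theta)(\ell-1)+11(\sqrt\ell-1)^2 .
\]
For $\ell\le4$, this follows from $\ell^\theta\le1+\theta(\ell-1)$ and $(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell\ge4$, it follows from $\ell^{1+\theta}\le e\ell\le4e(\sqrt\ell-1)^2$.

Since $\|\sqrt g-\sqrt{\bar g}\|_2^2\le\|g-\bar g\|_1\le2e^{-3L}$, integration against $\bar g$ gives
\[
\E\,\ell_k(\xi_k+h_k)^\theta=\int\ell_k^{1+\theta}\,\bar g\le1+11\Big(\frac{h_k^2}2+4e^{-3L}\Big) .
\]
By independence and Markov's inequality, the likelihood ratio $\prod_k\ell_k(\xi_k+h_k)$ exceeds $\exp\big((6|h|^2+44+L)\ln B\big)$ with probability at most $e^{-L}$.
\end{proof}

\end{document}
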